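\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite,url}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Coherence Bounds for Cyclic Group Frames from Parseval's Identity Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frames of low coherence can be obtained by selecting the rows of a Fourier matrix of prime order that are indexed by a multiplicative subgroup. The main theorem of Thill and Hassibi bounds the coherence of these frames in terms of the index of the subgroup, with a refinement for subgroups of odd size. Their proof, and the shorter classical proof by Gauss sums, use Fourier analysis on both the additive and the multiplicative group. The usual mean-square argument needs only the additive group, but loses a constant factor. We show that this loss disappears when a suitable weight is placed at the origin. The full bound then follows from one application of Parseval's identity, and the refinement from one more. The same identity gives the results of Thill and Hassibi for subgroups of index two and three.
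\end{abstract}

\section{Introduction: Frames and Coherence}

We begin with the objects to be studied.

\begin{definition}
Unit vectors $f_1,\dots,f_n\in\C^m$ form a \textit{unit-norm tight frame} if the matrix $\M=[f_1,\dots,f_n]$ satisfies $\M\M^*=\frac nm\mathbf{I}_m$. Their \textit{coherence} is
\[
\mu=\max_{i\ne j}|\langle f_i,f_j\rangle|.
\]
\end{definition}

Small coherence is desirable in coding and communications \cite{StrohmerHeath}. Welch \cite{Welch} showed that one always has
\begin{equation}
\mu\ge\sqrt{\frac{n-m}{m(n-1)}},\label{eqn:welch}
\end{equation}
and Xia, Zhou and Giannakis \cite{Xia} attained this value with rows of the Fourier matrix indexed by a difference set. Since difference sets are rare, Thill and Hassibi \cite{TH} used multiplicative subgroups instead, obtaining group frames in the sense of Slepian \cite{Slepian}. Their main result is an upper bound on $\mu$ for subgroups of every index, together with a better bound when $m$ is odd.

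Our purpose is to give a simpler proof of these two bounds, with the same hypotheses and constants. It consists of Lemma~\ref{lem:main} and the short proofs that follow Theorems~\ref{thm:general} and~\ref{thm:odd}. No cited result is used in any proof.

\section{Frames from Cyclic Groups of Prime Order}
\label{sec:frames}

Throughout, $n$ is a prime, $K=\{k_1,\dots,k_m\}$ is a subgroup of $(\Z/n\Z)^\times$ of size $m$, and $r=\frac{n-1}{m}$ is its index. Put $\omega=e^{2\pi i/n}$, $\U=\diag(\omega^{k_1},\dots,\omega^{k_m})$ and $\vv=\frac1{\sqrt m}[1,\dots,1]^T$. The frame of \cite{TH} consists of the columns of
\[
\M=[\vv,\U\vv,\dots,\U^{n-1}\vv].
\]
Its inner products are $(\U^a\vv)^*\U^b\vv=c_{b-a}$, where
\[
c_\ell:=\frac1m\sum_{k\in K}\omega^{\ell k},\qquad \ell\in\Z/n\Z.
\]
Thus $\mu=\max_{\ell\ne0}|c_\ell|$. Clearly $c_0=1$ and $c_{-\ell}=\overline{c_\ell}$, and for $\ell\ne0$ the value $c_\ell$ depends only on the coset $\ell K$. We will also use the rescaled values
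\[
S_\ell:=1+(n-1)c_\ell=1+rm\,c_\ell .
\]

Number theorists know $S_\ell$ as the sum $\sum_{x\bmod n}\omega^{\ell x^r}$, and the general bound of \cite{TH} follows from the classical estimate
\begin{equation}
|S_\ell|\le(r-1)\sqrt n\qquad(\ell\ne0);\label{eqn:classical}
\end{equation}
see \cite[Lemma 4.3]{VaughanBook}. The textbook proof of (\ref{eqn:classical}) is the simplest earlier route that we know. It introduces the $r$ multiplicative characters trivial on $K$, uses their orthogonality to write $S_\ell$ as a sum of $r-1$ Gauss sums, and shows by a separate additive computation that each Gauss sum has modulus $\sqrt n$. The proof in \cite{TH} has the same outline, with the moduli computed by counting how translation moves elements between cosets. Improvements of (\ref{eqn:classical}) were studied by Montgomery, Vaughan and Wooley \cite{MVW}; to our recollection these include a counterpart for $S_\ell$ of the bound for odd $m$.

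\section{Parseval's Identity with a Weight at the Origin}

For $f:\Z/n\Z\to\C$, write $\hat f(\ell)=\sum_x f(x)\omega^{\ell x}$. Our only tool is Parseval's identity
\begin{equation}
\sum_\ell|\hat f(\ell)|^2=n\sum_x|f(x)|^2,\label{eqn:parseval}
\end{equation}
which follows on expanding the square, since $\sum_\ell\omega^{\ell(x-y)}=0$ for $x\ne y$. Let $f$ equal $1$ on $K$, a complex number $t$ at the origin, and $0$ elsewhere. Then $\hat f(\ell)=mc_\ell+t$, so (\ref{eqn:parseval}) reads
\begin{equation}
|m+t|^2+\sum_{\ell\ne0}|mc_\ell+t|^2=n|t|^2+nm.\label{eqn:weighted}
\end{equation}

It is a standard idea to keep only the $m$ equal terms that one coset contributes to such a sum. With $t=0$ this gives $\mu\le\sqrt{n-m}/m$, which is the frame potential bound of \cite[Lemma 1]{TH}. With $t=1/r$ it gives $|S_\ell|\le\sqrt{r(r-1)n}$; this is the familiar character-free argument for a weaker form of (\ref{eqn:classical}), as in \cite[Problem 2]{VaughanNotes}. For fixed $r\ge2$ and large $n$, both lose a factor of about $\sqrt{r/(r-1)}$. We instead choose $t$ so that the first terms on the two sides of (\ref{eqn:weighted}) cancel.

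\begin{lemma}
\label{lem:main}
Let $\ell_1,\dots,\ell_r$ represent the cosets of $K$ in $(\Z/n\Z)^\times$. For every $z\in\C$ with $|z|=\sqrt n$,
\begin{equation}
\sum_{d=1}^r|S_{\ell_d}+z|^2=r^2n.\label{eqn:main}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Take $t=(1+z)/r$. Since $rm+1=n=z\bar z$, we have
\[
m+t=\frac{n+z}{r}=z\bar t,
\]
and so $|m+t|^2=n|t|^2$. What remains of (\ref{eqn:weighted}), grouped by cosets, is $m\sum_d|mc_{\ell_d}+t|^2=nm$. Multiply by $r^2/m$.
\end{IEEEproof}

\textit{Remark:} Shifting by a free constant before discarding terms of a sum of squares is also the device behind Cantelli's inequality. Its finite analogue, the Laguerre--Samuelson inequality \cite{Samuelson}, bounds each of $r$ numbers in terms of their mean and variance. The weight $t$ builds this device into Parseval's identity, so that neither moment has to be computed.

\section{Bounds on Coherence}

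We now state the four coherence theorems of \cite[Section VII]{TH}, in the notation of Section~\ref{sec:frames}. The first two concern small values of $r$ and are not needed for the others.

\begin{theorem}[$r=2$]
\label{thm:r2}
Suppose $r=2$. If $n\equiv1\pmod4$, the inner products between distinct columns of $\M$ are $\frac{-1\pm\sqrt n}{n-1}$, and $\mu=\frac{\sqrt n+1}{n-1}$. If $n\equiv3\pmod4$, they are $\frac{-1\pm i\sqrt n}{n-1}$, so the frame is equiangular and attains (\ref{eqn:welch}).
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{sec:r2}.
\end{IEEEproof}

\begin{theorem}[$r=3$]
\label{thm:r3}
If $r=3$, then
\[
\frac1{\sqrt m}-\frac1{3m}\le\mu\le\frac{2\sqrt n+1}{n-1}.
\]
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{sec:r3}.
\end{IEEEproof}

We come to the main theorem. To match the form in which it appears in \cite{TH}, set
\[
\beta:=\sqrt{\frac1m\left(r+\frac1m\right)}=\frac{\sqrt n}{m}.
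\]

\begin{theorem}[General $r$]
\label{thm:general}
For every prime $n$ and every subgroup $K$, the coherence of $\M$ satisfies
\begin{equation}
\mu\le\frac{(r-1)\sqrt n+1}{n-1}=\frac1r\left((r-1)\beta+\frac1m\right).\label{eqn:general}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix $\ell\ne0$, and choose $z$ of modulus $\sqrt n$ with the same argument as $S_\ell$ (any argument if $S_\ell=0$). Keeping one term of (\ref{eqn:main}) gives
\[
|S_\ell|+\sqrt n=|S_\ell+z|\le r\sqrt n.
\]
Hence $(n-1)|c_\ell|=|S_\ell-1|\le(r-1)\sqrt n+1$.
\end{IEEEproof}

The refinement for odd $m$ involves a sum of two squares. These are bounds for the real and imaginary parts of $c_\ell$, and the first is the theorem just proved, applied to a larger subgroup.

\begin{theorem}[$m$ odd]
\label{thm:odd}
If $n$ and $m$ are odd, then
\[
\mu\le\frac1r\sqrt{\left(\frac1m+\left(\frac r2-1\right)\beta\right)^2+\left(\frac r2\right)^2\beta^2}.
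\]
\end{theorem}

\begin{IEEEproof}
Fix $\ell\ne0$. The element $-1$ has order two, so it is not in $K$. Therefore $K'=K\cup(-K)$ is a subgroup of size $2m$ and index $r/2$. The inner products of its frame are $\frac12(c_\ell+c_{-\ell})=\re c_\ell$, so Theorem~\ref{thm:general} for $K'$ gives
\[
|\re c_\ell|\le\frac{(\frac r2-1)\sqrt n+1}{n-1}
=\frac1r\left(\frac1m+\left(\frac r2-1\right)\beta\right).
\]
Next let $f$ equal $1$ on $K$, $-1$ on $-K$, and $0$ elsewhere. Then $|\hat f|$ takes the value $2m|\im c_\ell|$ at all $2m$ points of $\ell K'$. By (\ref{eqn:parseval}), $2m\,(2m\im c_\ell)^2\le 2mn$, that is,
\[
|\im c_\ell|\le\frac{\sqrt n}{2m}=\frac1r\cdot\frac r2\,\beta .
\]
Square the two estimates and add them.
\end{IEEEproof}

\textit{Remark:} Thill and Hassibi also treat subgroups of arbitrary finite fields in \cite{THsequel}. The proofs of Lemma~\ref{lem:main} and Theorems~\ref{thm:general} and~\ref{thm:odd} apply unchanged to a field with $n$ elements, with $\omega^{\ell x}$ replaced by $\psi(\ell x)$ for a nontrivial additive character $\psi$.

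\section{Conclusion}

The coherence bounds of Thill and Hassibi follow from two facts: the Fourier matrix has orthogonal columns, and the inner products of the frame are constant on cosets. Neither the bounds nor the mean-square method is new. The step that we have not found in earlier work is the choice of the weight $(1+z)/r$ at the origin, with which that method gives the full bounds. The classical proof needs an additive orthogonality computation just to find the modulus of a Gauss sum. Here one such computation proves the main theorem, and multiplicative characters, their orthogonality relations and the expansion into Gauss sums are all dispensed with.

\appendices

\section{$r=2$, and Proof of Theorem~\ref{thm:r2}}
\label{sec:r2}

For any $r$, expanding the squares in (\ref{eqn:main}) gives
\[
\sum_d|S_{\ell_d}|^2+2\re\Big(\bar z\sum_dS_{\ell_d}\Big)=r(r-1)n.
\]
Since the argument of $z$ is arbitrary,
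\begin{equation}
\sum_dS_{\ell_d}=0,\qquad\sum_d|S_{\ell_d}|^2=r(r-1)n.\label{eqn:moments}
\end{equation}
Note also that if $m$ is even, then $K$ has an element of order two, which must be $-1$. In that case $c_\ell=c_{-\ell}$, so every $S_\ell$ is real.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:r2}]
By (\ref{eqn:moments}), the two values $S_{\ell_d}$ are negatives of each other and have modulus $\sqrt n$. If $n\equiv1\pmod4$, then $m$ is even, so they are $\pm\sqrt n$. If $n\equiv3\pmod4$, then $m$ is odd and the two cosets are $K$ and $-K$. The two values are then also complex conjugates, so they are $\pm i\sqrt n$. The formula $c_\ell=(S_\ell-1)/(n-1)$ now gives the inner products. In the second case, for all $\ell\ne0$,
\[
|c_\ell|^2=\frac{n+1}{(n-1)^2}=\frac{n-m}{m(n-1)},
\]
which is equality in (\ref{eqn:welch}).
\end{IEEEproof}

\textit{Remark:} For $n\equiv3\pmod4$, the statement in \cite{TH} describes the inner products as real. They are not, but their modulus and the coherence are as given there.

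\section{$r=3$, and Proof of Theorem~\ref{thm:r3}}
\label{sec:r3}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:r3}]
The upper bound is (\ref{eqn:general}). The prime $n=3m+1$ is odd, so $m$ is even and the three values $S_{\ell_d}$ are real. Two of them, say $a$ and $b$, satisfy $ab\ge0$. By (\ref{eqn:moments}), the third is $s=-(a+b)$, and
\[
6n=a^2+b^2+s^2\le2s^2.
\]
Thus $|s|\ge\sqrt{3n}\ge3\sqrt m$, and $\mu\ge\frac{|s|-1}{3m}\ge\frac1{\sqrt m}-\frac1{3m}$.
\end{IEEEproof}

\begin{thebibliography}{10}

\bibitem{MVW} H. L. Montgomery, R. C. Vaughan and T. D. Wooley, ``Some remarks on Gauss sums associated with $k$th powers,'' \textit{Math. Proc. Cambridge Philos. Soc.}, vol. 118, pp. 21--33, 1995.

\bibitem{Samuelson} P. A. Samuelson, ``How deviant can you be?'' \textit{J. Amer. Statist. Assoc.}, vol. 63, pp. 1522--1525, 1968.

\bibitem{Slepian} D. Slepian, ``Group codes for the Gaussian channel,'' \textit{Bell Syst. Tech. J.}, vol. 47, pp. 575--602, 1968.

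\bibitem{StrohmerHeath} T. Strohmer and R. W. Heath Jr., ``Grassmannian frames with applications to coding and communication,'' \textit{Appl. Comput. Harmon. Anal.}, vol. 14, pp. 257--275, 2003.

\bibitem{TH} M. Thill and B. Hassibi, ``Group frames with few distinct inner products and low coherence,'' arXiv:1509.05087, 2015.

\bibitem{THsequel} M. Thill and B. Hassibi, ``Low-coherence frames from group Fourier matrices,'' arXiv:1509.05739, 2015.

\bibitem{VaughanBook} R. C. Vaughan, \textit{The Hardy--Littlewood Method}, 2nd ed. Cambridge University Press, 1997.

\bibitem{VaughanNotes} R. C. Vaughan, ``Math 571 Analytic Number Theory, Problems 4,'' Pennsylvania State University, 2025. \url{https://personal.science.psu.edu/rcv4/571s25/571p04.pdf}

\bibitem{Welch} L. Welch, ``Lower bounds on the maximum cross correlation of signals,'' \textit{IEEE Trans. Inform. Theory}, vol. 20, pp. 397--399, 1974.

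\bibitem{Xia} P. Xia, S. Zhou and G. B. Giannakis, ``Achieving the Welch bound with difference sets,'' \textit{IEEE Trans. Inform. Theory}, vol. 51, pp. 1900--1907, 2005.

\end{thebibliography}
\end{document}
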